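# Learning Boolean Networks from a Single Trajectory: Chaos Is Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract:** Guarantees for learning Boolean networks (BNs) usually assume that the input states come from an external random source. In a time series, each state is computed from the previous one by the unknown network itself. We determine what can be learned from one noiseless trajectory of Kauffman's random BN with $n$ genes and fixed indegree $k$. If the network is ordered or critical, even the entire trajectory reveals only a vanishing fraction of the wiring. If it is chaotic, $O(\log n)$ consecutive states and $O(n^2\log n)$ time suffice to recover the regulation of all but an arbitrarily small fraction of the genes, up to inputs that are frozen or have identical or complementary time courses. This holds throughout the chaotic phase and includes exclusive OR rules. We also find the exact limiting fraction of genes that can be learned from $c\log_2 n$ states. For unbiased rules and large $k$, the required length is $(1+o_k(1))\,k\log_2 n$, so one deterministic trajectory attains the counting bound for independent samples.

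**Keywords:** Boolean networks; gene regulatory networks; time series; mutual information; chaos; time complexity

## 1. Introduction

Boolean networks (BNs) [1] are a standard model of gene regulatory networks (GRNs), and they are commonly fitted to expression time series. The main identification guarantees, summarized in Table 1, concern different data: $N$ transition pairs whose input states are drawn independently.

**Table 1.** Algorithms for learning BNs of fixed indegree $k$.

| Time complexity | Rules | Input states | Reference |
|---|---|---|---|
| $O(Nn^{k+1})$ | all | independent | [2,3] |
| $n^{0.71k+O(1)}$, $n^{0.6k+O(1)}$ | all | independent | [4,5] |
| $O(Nn^2)$ | monotonic | independent | [6] |
| $O(k(N+\log n)n^2)$ | OR/AND | independent | [7] |
| $O(Nn^2)$, $N=O(\log n)$ | random, chaotic* | one trajectory | this paper |

\* For all but an $\varepsilon$ fraction of the genes, in the sense of Definition 3.

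Zheng and Kwoh [7] analyzed the Discrete Function Learning (DFL) algorithm, which uses mutual information (MI) to select inputs. Their theorem assumes uniform samples, and they hypothesized that it extends to other distributions. In their experiments, rules built from exclusive OR (XOR) forced a much longer search.

Less is known about time series. Perkins and Hallett [8] allow successive samples to be correlated, but generate the inputs by an external random process. Abul *et al.* [9] derive lower limits on the number of time series samples. Gaitonde *et al.* [10] learn Markov random fields from one trajectory of a stochastic dynamics, which receives new randomness at every update.

A deterministic BN receives no new randomness. It may freeze, enter a short cycle or create spurious correlations. The classical analysis of random BNs [11–13] excludes such accidents by treating the ancestors of a gene as a tree, which is justified for fewer than $\log n/\log k$ steps. Identifying one input among $n$ genes takes about $\log_2 n$ steps or more, so learning lies entirely beyond this horizon.

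In this work, we prove that Kauffman's networks can be learned from one trajectory exactly when they are chaotic. In the chaotic phase we find the sharp sample size. We also show that a larger logarithmic sample permits the running time that [7] obtained for OR/AND rules.

## 2. Background and Theoretical Foundation

Logarithms are to base 2. The parameters $k$ and $p\in(0,1)$ are fixed, $q=1-p$, and $n\to\infty$. A *fraction* of genes always means an expected fraction, which by symmetry is a probability for one fixed gene. Empirical entropy and MI are written $\hat H$ and $\hat I$.

### 2.1. Random BNs as a Model of GRNs

**Definition 1.** In the *Kauffman network*, each gene $i$ has $k$ slots. Each slot holds a uniformly random gene, called an input of $i$. Each entry of the table $f_i:\{0,1\}^k\to\{0,1\}$ is 1 with probability $p$. The state $x(0)\in\{0,1\}^n$ is uniform, and all these choices are independent. The trajectory is $x(t+1)=F(x(t))$, where $F$ applies each table to the values of its inputs.

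Put
$$\lambda=2pqk,\qquad \psi(d)=2pq\,\bigl(1-(1-d)^k\bigr).$$
Following Derrida and Pomeau [11], the network is *ordered*, *critical* or *chaotic* according as $\lambda<1$, $\lambda=1$ or $\lambda>1$. In the chaotic case, the concave map $\psi$ has a unique positive fixed point $d_*\le 1/2$, and $\rho=\psi'(d_*)<1$.

### 2.2. The Limiting Biases

Extend every table multilinearly to $[0,1]^k$. On an infinite $k$-ary tree with independent random tables, set $b_v(0)=1/2$. Obtain $b_v(s+1)$ by applying $f_v$ to the values $b_w(s)$ at the inputs of $v$. This is the recursion for local magnetizations in [14]. We also use the function behind Flyvbjerg's stable core equation [15],
$$h(y)=\sum_{j=0}^k\binom kj y^j(1-y)^{k-j}\bigl(1-p^{2^j}-q^{2^j}\bigr).$$
It is the probability that a random table remains nonconstant when each slot is left free with probability $y$ and fixed otherwise. Since $h'(0)=\lambda$ and $h(1)<1$, for $\lambda>1$ there is a least positive solution $a$ of $h(a)=a$.

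**Theorem 1.** *If $\lambda>1$, then $b_v(s)$ converges almost surely to a limit $b_v$. We have $\Pr(0<b_v<1)=a$, and the law of $b_v$ has no atom in $(0,1)$.*

### 2.3. Problem Definition

The learner receives $x(0),\dots,x(N)$. We discard a short transient and use the window $W=\{\lceil\sqrt N\rceil,\dots,N-1\}$.

**Definition 2.** A gene is *frozen* if it is constant on $W$. The *reduced rule* of gene $i$ is $f_i$ with the values of its frozen inputs substituted. The inputs on which it depends, and their slots, are *active*. Two genes are *twins* if they agree throughout $W$ or differ throughout $W$. Every gene is its own twin.

**Definition 3.** A set $U$ of genes is *consistent* for $i$ if some function $g$ satisfies $x_i(u+1)=g(x_U(u))$ for all $u\in W$. It is *correct* if it consists of one twin of each active input and all patterns of $x_U$ occur in $W$. In that case $g$ is the reduced rule, written in terms of these twins.

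Writing $X_i'$ for the next value of gene $i$, consistency is the criterion $\hat I(U;X_i')=\hat H(X_i')$ of [2,7].

### 2.4. Data Quantity

Let $\lambda>1$, let $b_1,\dots,b_k$ be independent copies of the limit in Theorem 1, and let $f$ be an independent random table. Let $A$ be the set of slots on which $f$ depends after every $b_l\in\{0,1\}$ has been substituted. Given these objects, take independent bits $X_l$ with means $b_l$, and define
$$H_J=H\bigl(f(X)\mid X_l,\ l\notin J\bigr),\qquad c_*=\max_{\emptyset\ne J\subseteq A}\frac{|J|}{H_J}.$$
Set $c_*=0$ if $A$ is empty. Then $c_*$ is a finite random variable whose law depends only on $k$ and $p$. Ratios of this form are familiar from support recovery with independent samples [16].

## 3. Methods

The algorithm in Table 2 keeps the ranking step and the stopping criterion of DFL, but confines the search to a shortlist of constant size. For fixed $K$ it takes $O(Nn^2)$ time.

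**Table 2.** The shortlist algorithm.

> **Input:** $x(0),\dots,x(N)$, the indegree $k$ and a constant $K$. For every gene $i$:
>
> 1. Compute $\hat I(X_j;X_i')$ over $W$ for all genes $j$.
> 2. Keep the $K$ genes with the largest values.
> 3. Among their subsets of size at most $k$, return a smallest consistent one and its truth table, if one exists.

## 4. The Sample and Time Complexities for Learning from One Trajectory

All proofs are in the Appendix.

### 4.1. Ordered and Critical BNs

**Theorem 2.** *Let $\lambda\le1$. Suppose a procedure sees the entire trajectory and lists $o(n)$ candidate inputs for each gene. Then the fraction of slots whose input is listed tends to zero.*

### 4.2. The Sample Size for Chaotic BNs

**Theorem 3.** *Let $\lambda>1$, let $c>0$ be fixed, and let $N=\lceil c\log n\rceil$.*

*(a) For a fraction at least $\Pr(c_*<c)-o(1)$ of the genes, every smallest consistent set is correct, and these sets together contain at most $\log n$ genes.*

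*(b) Any procedure that lists $n^{o(1)}$ candidates per gene includes all the active inputs for a fraction at most $\Pr(c_*\le c)+o(1)$ of the genes. The fraction of slots that are inactive and whose input is listed is $o(1)$.*

Thus the distribution function of $c_*$ is the optimal learning curve. Part (b) also shows that the restriction to active inputs is necessary.

### 4.3. The Time Complexity for Chaotic BNs

**Theorem 4.** *Let $\lambda>1$ and $\varepsilon>0$. There are constants $K$ and $C$ such that, for every fixed $c\ge C$ and $N=\lceil c\log n\rceil$, the shortlist algorithm returns a correct set for a fraction at least $1-\varepsilon$ of the genes when $n$ is large. Its running time is $O(n^2\log n)$.*

For a positive fraction of genes, neither freezing nor twins cause any loss. Put
$$\gamma=a-\sum_{j=1}^k\binom kj a^j(1-a)^{k-j}\,2j\,(pq)^{2^{j-1}}.$$
This is the probability that $|A|\ge2$, and it is positive.

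**Corollary 1.** *In Theorem 4, the algorithm returns the true function, on the true relevant inputs, for a fraction at least $\gamma^k-\varepsilon$ of the genes.*

### 4.4. Why the Trajectory Behaves Randomly

Some input patterns are so rare that they first occur at time $t$. Given the past, the table entries that they select are fresh random bits. Chaos amplifies these bits in $O(\log\log n)$ steps, bringing the conditional means close to the limiting biases. A counting argument keeps the means there for a small multiple of $\log n$ steps. Repeating this covers $c\log n$ steps for every $c$. Martingale bounds then exclude all false explanations of a gene simultaneously.

## 5. Results for Unbiased Rules

For $p=1/2$, learning is possible exactly when $k\ge3$. Table 3 is calculated from the formulas above. For example, when $k=3$, the number $a$ solves $17a^2+48a=64$.

**Table 3.** Limiting values for $p=1/2$.

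| $k$ | Unfrozen fraction $a$ | Exact recovery bound $\gamma^k$ |
|---|---|---|
| 3 | 0.9878 | $>0.87$ |
| 4 | 0.99997 | $>0.999$ |

**Corollary 2.** *For $p=1/2$, $c_*/k\to1$ in probability as $k\to\infty$.*

This matches the term $k\log n$ in the counting bound of Akutsu *et al.* [3].

## 6. Discussion

### 6.1. The XOR Functions

Under uniform samples, an input of an XOR rule has zero MI with its output. Randomly perturbing the input distribution is known to remove this degeneracy [17–19]. Theorem 1 shows that a chaotic network supplies the perturbation itself, because its unfrozen biases have a continuous law. Every table occurs at a positive fraction of the genes. Hence Theorem 4, with small $\varepsilon$, covers nearly all genes that carry any given rule, including the ten slow rules of indegree 3 in [7].

### 6.2. Limitations

The results concern the Kauffman ensemble with synchronous updates and exact observations. They give no worst-case bound for arbitrary BNs. The sharp threshold in Theorem 3 is attained by exhaustive search, and Theorem 4 may need a much larger constant. We have not determined whether that gap is necessary.

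## 7. Conclusions

For Kauffman's networks, the transition from order to chaos is also the threshold for learning from one time series. At and below it, the trajectory hides almost all of the wiring. Above it, the active regulation can be recovered from logarithmically many states in nearly quadratic time, and the optimal learning curve has an explicit entropy formula.

## Appendix: Proofs of the Theorems

### A.1. Preliminaries

Let $\Delta(\alpha,\beta)=\alpha(1-\beta)+\beta(1-\alpha)$. For vectors, $\Delta$, $\|\cdot\|_1$ and $\|\cdot\|_2^2$ are averages over coordinates. We have
$$(\alpha-\beta)^2=\Delta(\alpha,\beta)-\tfrac12\Delta(\alpha,\alpha)-\tfrac12\Delta(\beta,\beta).\tag{1}$$
If $(\alpha_l,\beta_l)_{l\le k}$ are i.i.d. pairs in $[0,1]^2$ and $f$ is an independent random table, then
$$\mathbb E\Delta(f(\alpha),f(\beta))=\psi\bigl(\mathbb E\Delta(\alpha_1,\beta_1)\bigr).\tag{2}$$
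To see this, sample two patterns with the given means. Entries at distinct patterns differ with probability $2pq$.

**The tree.** Grow a tree $\mathbb T$ from a root $o$. Each vertex receives new vertices in its unfilled slots. It also receives a Poisson($k$) number of new targets, each holding it in a uniformly chosen slot. Give all vertices independent tables and uniform initial values, and run the same dynamics.

In the finite network, $o$ denotes a fixed gene. In both models, $B_r$ is the undirected ball of radius $r$ about $o$, and $b(s)=F^s(\tfrac12,\tfrac12,\dots)$. A vertex is *$s$ steps above* $v$ if it is reached from $v$ by passing to an input $s$ times. In a tree, the *branch* of an input of $o$ is its component after $o$ is deleted.

The *view* $V_r(t)$ is the isomorphism class of $B_r$, with its slots, the tables at distance less than $r$, and all its values up to time $t$. Breadth-first exploration gives two standard facts:

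- There is $c_0\in(0,1/5)$ such that, for $L=\lfloor c_0\log n\rfloor$, the views $V_{2L}(0)$ in the two models can be coupled with error $n^{-\Omega(1)}$.
- In both models, $\mathbb E|B_r|^2\le e^{O(r)}$.

**Exposure.** Let $\mathcal F_t$ be generated by the wiring and $x(0),\dots,x(t)$. Given $\mathcal F_t$, the unused table entries remain independent with mean $p$. Thus the coordinates of $x(t+1)$ are conditionally independent. Write $m(t)$ for their means. Then $m_v(t)=p$ if the input pattern of $v$ at time $t$ is new, and otherwise $m_v(t)$ is the bit already observed. This gives the following rule.

**(E)** *Suppose the vertices at most $s$ steps above the members of $S$ form disjoint trees, one for each member. Condition on $\mathcal F_t$ and on a set of tables, determined by the wiring, that includes those fewer than $s$ steps above $S$ and excludes those exactly $s$ steps above $S$. Then the bits $x_v(t+s+1)$, $v\in S$, are independent with means $(F^sm(t))_v$.*

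### A.2. Proof of Theorem 1

Put i.i.d. values $\beta\in[0,1]$ on the vertices $s$ steps above $v$, independently of the tables below them, and propagate them to a value $\beta_v$. Since $\Delta(\beta,\frac12)=\frac12$, Equations (1) and (2) give
$$\mathbb E(\beta_v-b_v(s))^2=\tfrac12\bigl[\psi^s(\tfrac12)-\psi^s(\mathbb E\,2\beta(1-\beta))\bigr].\tag{3}$$
Taking $\beta=b(s')$ and using $0\le\psi^s(\frac12)-d_*\le\rho^s$ proves convergence in $L^2$, with
$$\mathbb E(b_v(s)-b_v)^2\le\rho^s,\qquad \mathbb E\,2b_v(1-b_v)=d_*.\tag{4}$$
The errors are summable, so convergence is also almost sure.

Next let $\beta=1/2$ with probability $a$, and $\beta=0$ otherwise. Then $\Pr(0<\beta_v<1)=h^s(a)=a$, and $\beta_v\to b_v$ in $L^2$ by (3). Hence $\Pr(0<b_v<1)\le a$.

Let $\sigma$ be the mass of the nonatomic part of the law of $b_v$. It remains to prove $\sigma\ge a$. Since $h(y)>y$ on $(0,a)$, it suffices to show $\sigma>0$ and $\sigma\ge h(\sigma)$.

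Let $e_s$ be the probability that $b_v$ changes when all tables at least $s$ steps above $v$ are resampled. We have $e_0>0$. Now $b_v$ is a weighted average of the entries of $f_v$. If an input bias changes, one weight increases and another decreases. Condition on all entries except these two. The average then changes with probability at least $2pq$. Thus $e_{s+1}\ge\psi(e_s)$, and $\liminf e_s\ge d_*$. By (4), the size of the change tends to zero in probability. For a purely atomic law this would force $e_s\to0$, since finitely many atoms carry nearly all the mass. Therefore $\sigma>0$.

Finally, condition on which inputs take values in the nonatomic part, say $j$ of them, and on the values of the others. For each table, $b_v$ is a multilinear polynomial in $j$ independent atomless variables. Its law is atomless unless the polynomial is constant. Over the random table, the $2^j$ corner values are independent copies of a weighted average $Z$ of table entries. The law of $Z$ is a mixture of two-point laws with masses $p,q$. By convexity, the corners all agree with probability
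$$\sum_z\Pr(Z=z)^{2^j}\le p^{2^j}+q^{2^j}.$$
Hence $\sigma\ge h(\sigma)$. ∎

### A.3. Two Lemmas on the Finite Network

A *labelling scheme* starts with a mark on each gene, chosen independently of the wiring and tables. In each round, every gene appends a label to its history. This label is a prescribed function of its table and the current histories of itself and its inputs. A *test gene* is an extra gene labelled by the same rule, with a fresh table, fresh inputs and the mark of a random gene.

The next lemma is a finite form of a change of measure used in mean-field theory [20].

**Lemma 1.** *Suppose the histories range over a fixed set of size at most $\sqrt n$, and let $\phi$ map this set to $[0,1]$. Except with probability $2(n+1)^{\sqrt n}e^{-2\eta^2n}$, the average of $\phi$ over the genes is within $\eta$ of its conditional expectation at a test gene.*

**Proof.** Fix the marks. By induction on rounds, a proposed array of histories occurs exactly when every gene produces its proposed history from those of its inputs. These $n$ events are independent. The probability of the $i$th depends only on its own proposed history and the empirical distribution $P$ of the array.

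Therefore the probability of obtaining $P$ equals the probability that $n$ independent test genes, with the given marks and with input histories drawn from $P$, have empirical distribution $P$. If $P$ violates the conclusion, this is at most $2e^{-2\eta^2n}$ by Hoeffding's inequality. There are at most $(n+1)^{\sqrt n}$ choices of $P$. ∎

The second lemma is a likelihood ratio bound.

**Lemma 2.** *Fix a set $J$ of slots of $o$. Let $Q_u$ be a distribution on $\{0,1\}$ determined by $x(0),\dots,x(u)$, by $f_o$ and by the inputs outside $J$. Let $\Lambda$ be a list of at most $M$ genes computed from $x(0),\dots,x(N)$. For $\theta>0$,*
$$\Pr\Bigl(\Lambda\text{ contains the inputs in }J,\ \prod_{u<N}Q_u(x_o(u+1))\ge\theta\Bigr)\le\frac{(M/n)^{|J|}}{\theta}.$$

**Proof.** Let $Z_u$ count the ways to fill the slots $J$ that reproduce $x_o(1),\dots,x_o(u)$ from the observed states. Given the information available to $Q_u$, the true filling is uniform among them. The next observed bit therefore has conditional probability $Z_{u+1}/Z_u$. Consequently
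$$\frac{n^{|J|}}{Z_t}\prod_{u<t}Q_u(x_o(u+1))$$
is a nonnegative supermartingale starting at 1. At time $N$, the list contains the true filling with conditional probability at most $M^{|J|}/Z_N$. Taking expectations proves the bound. ∎

### A.4. Proof of Theorem 2

Let $\lambda\le1$. Since $h(y)=\lambda y-k(k-1)p^2q^2y^2+O(y^3)$, every sufficiently small $\delta>0$ satisfies $h(\delta)<\delta$. Let $S_0=\{i:x_i(T)\ne x_i(T+1)\}$. By (2), $\mathbb E|S_0|/n=\psi^T(\frac12)+o(1)$, and $\psi^T(\frac12)\to0$. Fix $T$ so that $|S_0|\le(\delta-h(\delta))n/2$ with probability at least $1-\delta$.

Say that a set $S$ *triggers* a gene if its table is nonconstant when the slots with inputs in $S$ are free and the others take their values from $x(T)$. Starting from the empty set, repeatedly add to $S$ the first new gene that lies in $S_0$ or is triggered by $S$. When this stops, induction on time shows that no gene outside $S$ changes after time $T$.

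We bound $S$ by a relabelling argument, as in bootstrap percolation [21]. Condition on $x(0),\dots,x(T+1)$, and group the genes into classes with equal time courses. The genes' tables and inputs remain independent across genes. Their laws are invariant when a class-preserving permutation is applied to the inputs.

Let $S^*$ consist of the first $|S\cap C|$ genes of each class $C$. Using triggering by $S^*$ in place of triggering by $S$ does not change the law of the process. Indeed, the probability of a run is the product of the probabilities that the individual genes are first triggered at the specified steps, or never. One class-preserving permutation carries all the successive sets $S$ to the sets $S^*$.

Split the genes into $G$ nearly equal consecutive blocks, where $G$ is a large constant. By adding at most $2^{T+2}\lceil n/G\rceil$ genes, any $S^*$ becomes a union of intersections of classes with blocks. There are boundedly many such unions. By Lemma 1, with probability $1-o(1)$, each union of density $y$ triggers at most $(h(y)+o(1))n$ genes. On these events, reaching size $\lceil\delta n\rceil$ would imply
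$$\delta\le\tfrac12(\delta-h(\delta))+h(\delta+2^{T+2}/G)+o(1),$$
which is false for large $G$.

Thus a fraction at most $2\delta+o(1)$ of the genes change after time $T$. Outdegrees have bounded second moment, so these genes fill a fraction $O(\sqrt\delta)$ of the slots.

Apply Lemma 2 to one slot, with $N$ large enough to include the whole orbit. Let $Q_u$ be uniform for $u<T$. For $u\ge T$, let it predict the output obtained by putting a fixed bit in that slot. If the input is constant from time $T$, one of the two choices of this bit gives product $2^{-T}$. The input is therefore listed with probability at most $2^{T+1}M/n+O(\sqrt\delta)$. Let $n\to\infty$ and then $\delta\to0$. ∎

### A.5. The Trajectory Near One Gene

From now on $\lambda>1$, so $k\ge3$.

**Lemma 3.** *There is a constant $t_0$ with the following property. For every $B$, there is $R=\Theta(\log\log n)$ such that, in $\mathbb T$,*
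$$\mathbb E\bigl((F^sm(t))_v-b_v\bigr)^2\le(\log n)^{-B}$$
*for all $s\ge R$, whenever $t=0$ or $t_0\le t=O(\log n)$.*

**Proof.** Let $\nu_t$ be the probability that a vertex's input pattern at time $t$ is new. Clearly $\nu_0=1$. We claim that $\nu_t\ge t^{-O(1)}$ for large $t$.

Let $v_0$ be the first input of the vertex, and let $v_{j+1}$ be the first input of $v_j$. Condition on the event that $x_{v_j}(0)=0$ and $f_{v_j}(0,\cdot)\equiv0$ for all $j<g$. This has probability $e^{-O(g)}$. Then $x_{v_0}(u)=0$ for $u<g$, and for $u\ge g$,
$$x_{v_0}(u)=x_{v_g}(u-g)\prod_{j<g}G_j(u-1-j).$$
Here $G_j(u)$ is $f_{v_j}(1,\cdot)$ evaluated at the other inputs at time $u$. The factor processes are independent, and $\Pr(G_j(u)=1)=p$.

By (2), the values of a vertex at times $u<u'$ differ with probability $\psi^u(\frac12)\ge d_*$. Hence $\Pr(G_j(u)=G_j(u')=1)\le p(1-qd_*)$. For $t>g$, the conditional probability that $v_0$ first equals 1 at time $t$ is therefore at least
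$$p^{g+1}\bigl(1-t(1-qd_*)^g\bigr).$$
A suitable $g=O(\log t)$ proves the claim.

Apply (3) with $\beta=m(t)$, for which $\mathbb E\,2\beta(1-\beta)=2pq\nu_t\ge(\log n)^{-O(1)}$. Iterates of $\psi$ grow geometrically near zero and then converge geometrically to $d_*$. Together with (4), this proves the lemma. ∎

**Lemma 4.** *Let $R=O(\log\log n)$ and $\delta=(\log n)^{-B}$, with $B>0$ fixed. With probability $1-n^{-\Omega(1)}$, the finite network satisfies*
$$\|F^sz-F^sz'\|_2^2=O(\delta^{1/3})$$
*for all $s\le L$ and all $z,z'\in[0,1]^n$ within $\|\cdot\|_1$-distance $\delta$ of $b(R)$.*

**Proof.** Put $\eta=\delta^{1/3}$. Choose a power of two $\zeta$ with $\delta/2<k^R\zeta\le\delta$. Define $\tilde b(s)$ like $b(s)$, rounding down to multiples of $\zeta$ after each step. Then $\tilde b(R)$ is within $\delta$ of $b(R)$ in every coordinate.

Take independent uniform $\theta_i,\theta_i'\in[0,1]$, and put $y_i=\mathbf 1[\theta_i\le\tilde b_i(R)]$ and $y_i'=\mathbf 1[\theta_i'\le\tilde b_i(R)]$. Fix $e,e'\in\{0,1\}^n$, each with at most $3\delta n$ ones. Mark gene $i$ with $e_i,e_i'$ and with $\theta_i,\theta_i'$ rounded up to multiples of $\zeta$.

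A labelling scheme can compute $\tilde b(R)$, form $y\oplus e$ and $y'\oplus e'$, and run both states for $L$ steps. It has at most $4^L\exp(O((\log\log n)^2))\le\sqrt n$ histories. Let $D_s$ be the normalized Hamming distance between the two states after $s$ steps. Lemma 1 and (2) give
$$|D_{s+1}-\psi(D_s)|\le\eta\qquad(s<L).$$
This holds for all $e,e'$ simultaneously, except with probability $e^{-\Omega(\eta^2n)}$, because there are only $\exp(O(n\delta\log(1/\delta)))=e^{o(\eta^2n)}$ choices.

By the same lemma, $\Delta(\tilde b(s),\tilde b(s))$ follows the same recursion with error $O(\eta)$, starting at $1/2$. Hoeffding's inequality gives $D_0=\Delta(\tilde b(R),\tilde b(R))+O(\eta)$. For some $d_1<d_*$, the map $\psi$ is a strict contraction on $[d_1,1]$ and $\psi(d_1)>d_1$. The errors therefore sum geometrically:
$$D_s=\psi^{R+s}(\tfrac12)+O(\eta).\tag{5}$$

Fix a network for which (5) holds for all $e,e',s$ with probability at least $1-\delta$ over $\theta,\theta'$. Require also that, for all but $\delta n$ genes, the ancestors up to $L$ steps form a tree. These conditions fail with probability $n^{-\Omega(1)}$.

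Given $z,z'$, put $w_i=\mathbf 1[\theta_i\le z_i]$ and $w_i'=\mathbf 1[\theta_i'\le z_i']$. Except with probability $2e^{-2\delta^2n}$, these states are within distance $3\delta$ of $y,y'$. At a gene whose ancestors form a tree, $\mathbb E(F^sw)_i=(F^sz)_i$. Since $w,w'$ are independent,
$$\Delta(F^sz,F^sz')=\mathbb E\Delta(F^sw,F^sw')+O(\delta)=\psi^{R+s}(\tfrac12)+O(\eta).$$
The same estimate holds for $(z,z)$ and $(z',z')$. Now use (1). ∎

**Lemma 5.** *For $r=O(\log\log n)$ and $t=O(\log n)$, the laws of $V_r(t)$ in the network and in $\mathbb T$ have total variation distance $O((\log n)^{-B})$ for every $B$.*

**Proof.** The assertion holds at $t=0$. We show that its validity at $t$, for all such radii, implies its validity at $t+L$. Boundedly many steps then suffice.

Fix $r$. Let $\delta$ be a large negative power of $\log n$, and write $m=m(t)$. Choose $R$ by Lemma 3 with accuracy $\delta^4$, and so that $\rho^R\le\delta^4$.

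The quantities $(F^Rm)_o$ and $b_o(R)$ are determined by $V_{R+1}(t)$. The induction hypothesis thus gives $\mathbb E\|F^Rm-b(R)\|_2^2=O(\delta^4)$ in the network. By Markov's inequality, Lemma 4 applies to $F^Rm$ and $b(R)$ except with probability $O(\delta^2)$. Also $\mathbb E\|b(s)-b(R)\|_2^2=O(\delta^4)$ for $R\le s\le L$, by (4) and the coupling at time zero. Hence
$$\mathbb E\|F^sm-b(R)\|_2^2=O(\delta^{1/3})\qquad(R\le s\le L).\tag{6}$$

Assume that $B_{2L}$ is a tree. Let $\partial$ be the set of inputs of vertices of $B_r$ that lie outside $B_r$. The view $V_{r+R+1}(t)$ determines $b_v(R)$ and the values of $v$ up to time $t+R$, for every $v\in\partial$. Together with the bits
$$x_v(t+s+1),\qquad v\in\partial,\quad R\le s<L,$$
it determines $V_r(t+L)$.

Let $\mathcal G_s$ be generated by $\mathcal F_t$ and the tables in $B_{r+s}$. For $s\ge R$, it determines $V_{r+R+1}(t)$ and all the earlier displayed bits. By (E), given $\mathcal G_s$, the bits with index $s$ are independent with means $(F^sm)_v$. We can therefore couple the displayed bits successively with bits that, given $\mathcal G_R$, are all independent with means $b_v(R)$. The probability of a discrepancy is at most
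$$\sum_{s=R}^{L-1}\mathbb E\sum_{v\in\partial}|(F^sm)_v-b_v(R)|\le L\,(\mathbb E|B_{r+1}|^2)^{1/2}\,O(\delta^{1/6}).$$
For the inequality, average over the choice of $o$, interchange $o$ and $v$, and use Cauchy–Schwarz and (6). The same bound holds in $\mathbb T$, directly from Lemma 3.

After this replacement, $V_r(t+L)$ is the same randomized function of $V_{r+R+1}(t)$ in both models. The added error is $(\log n)^{O(1)}\delta^{1/6}$, where the first exponent does not depend on $\delta$. Since the power defining $\delta$ was arbitrary, the induction is complete. ∎

### A.6. Statistics in the Window

Let $N=\lceil c\log n\rceil$ and $Y(u)=x_o(u+1)$.

**Lemma 6.** *Given the shape and tables of $\mathbb T$, the law of $x(u)$ on finite sets converges to a law $\Pi$ with the following properties.*

*(a) The mean of $x_v$ is $b_v$. The $k$ branches are independent. Any vertex outside them is independent of the vector of inputs of $o$.*

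*(b) For each input $j$ of $o$, almost surely $\operatorname{Cov}_\Pi(x_j,x_v)\to0$ as the distance from $j$ to $v$ tends to infinity.*

*(c) Let $r=O(\log\log n)$. With probability $1-o(1)$, no configuration of $B_r$ with $\Pi$-probability zero occurs in $W$, and every set of at most $2k$ vertices in $B_r$ has empirical law within $O(N^{-1/3})$ of its law under $\Pi$.*

**Proof.** The bit $x_v(u)$ depends only on the initial values $u$ steps above $v$. Two vertices can share such initial values only if the path between them ascends some number $d$ of steps and then descends $d$ steps.

Consider the vertices $w$ exactly $r$ steps above members of $B_r$. For two members of $B_r$, any such $d$ is at most $r$. Hence distinct vertices $w$ have independent values at time $u-r$, with means $b_w(u-r)$. These values determine $x(u)$ on $B_r$. Replacing their means by $b_w$ defines $\Pi$ there. By (4), the expected total variation error is at most $e^{O(r)}\rho^{(u-r)/2}$. This proves convergence. Part (a) follows because the corresponding sets of initial values are disjoint.

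For (b), suppose the path from $j$ to $v$ ascends $d$ steps to $w$ and descends $d$ steps. The two bits are independent given the value of $w$ at $d$ steps earlier. Their covariance is therefore bounded by $|P_w|$, where $P_w$ is the product of the partial derivatives of the tables along the path from $w$ to $j$, evaluated at $b$. These derivatives involve distinct tables and disjoint side trees. They are independent, each with second moment $2pq(1-d_*)^{k-1}=\rho/k$. Thus $\mathbb E\sum_wP_w^2=\sum_d\rho^d<\infty$, which proves (b).

For (c), the expected total variation errors summed over $W$ are at most $e^{-\Omega(\sqrt N)}$. This gives the first assertion and controls the expected frequencies. Assign heights so that each input is one higher than its target. The initial values at one height affect each vertex at no more than one time. Apply the bounded differences inequality to these independent groups of initial values. A deviation $N^{-1/3}$ then has probability $e^{-\Omega(N^{1/3})}$. A union bound over $(\log n)^{O(1)}$ sets finishes the proof. ∎

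We henceforth couple the network with $\mathbb T$ by Lemma 5. By Lemma 6, with probability $1-o(1)$, the active slots of $o$ are the set $A$ of Section 2.4.

To exclude polynomially many false rules, we need a bound that applies to all of them at once. Fix a constant $\eta>0$. Take $R$ from Lemma 3 with $B=1$, and put $\ell=\lceil R/\eta\rceil$ and $r=2\ell$. We work on the event that $B_r$ is a tree, which depends only on the wiring and has probability $1-o(1)$. Cut $W$ into blocks of length $\ell$.

For a nonempty set $J$ of slots, let $D_J$ be the union of their branches in $B_r$. If $u$ lies in the block starting at $t$, let $\mathcal H_u$ be generated by $\mathcal F_t$ and the values of all genes outside $D_J$ up to time $u$. These $\sigma$-fields increase with $u$, and $Y(u)$ is $\mathcal H_{u+1}$-measurable. Put
$$\mu_J(u)=\Pr(Y(u)=1\mid\mathcal H_u).$$
Let $\pi_J(u)$ be the frequency of $Y=1$ among the times before $W$ at which the inputs outside $J$ had the same values as at time $u$. Set it to zero if there are no such times.

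**Lemma 7.** *We have* $\displaystyle \mathbb E\frac1{|W|}\sum_{u\in W}|\mu_J(u)-\pi_J(u)|\le\eta+o(1)$.

**Proof.** All but a fraction $\eta+o(1)$ of the times have the form $u=t+s+1$, with $t$ the start of the block and $s\ge R$. For such a time, let $\mathcal G$ be generated by $\mathcal F_t$ and all tables except those exactly $s$ steps above the inputs in $J$. Up to time $u$, the excluded tables can affect only genes in $D_J$. Hence $\mathcal H_u\subseteq\mathcal G$.

By (E), $Z=\Pr(Y(u)=1\mid\mathcal G)$ equals $f_o$ evaluated at $F^sm(t)$ in the slots $J$ and at $x(u)$ in the other slots. Since $\pi_J(u)$ is $\mathcal H_u$-measurable, Jensen's inequality gives
$$\mathbb E|\mu_J(u)-\pi_J(u)|\le\mathbb E|Z-\pi_J(u)|.$$
The variable on the right is a function of a view of radius $O(\log\log n)$, so Lemma 5 lets us evaluate it in $\mathbb T$. There, both $Z$ and $\pi_J(u)$ are within $o(1)$ in mean of $f_o$ evaluated at $b$ in the slots $J$ and at $x(u)$ elsewhere. For $Z$ this is Lemma 3. For $\pi_J(u)$ it is the law of large numbers: given the tables, the inputs are independent across slots and times, with converging means. Both estimates are uniform in $u$. ∎

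### A.7. Proof of Theorem 3

**(a)** Fix $\delta>0$, and consider the event that
$$cH_J>|J|+\delta\quad\text{for all nonempty }J\subseteq A.\tag{7}$$
The active inputs form a consistent set, so a smallest consistent set $U$ has $|U|\le|A|$. Let $J$ consist of the active slots whose branches in $B_r$ miss $U$. Then $U\cap D_J=\emptyset$, and at most $|J|$ members of $U$ lie outside $B_r$. We first exclude $J\ne\emptyset$.

Fix a nonempty $J$. Let $P_u$ be the probability that $\mu_J(u)$ assigns to the observed bit $Y(u)$. For any set $U$ disjoint from $D_J$ and any function $g$, the prediction $g(x_U(u))$ is $\mathcal H_u$-measurable. Therefore, given the wiring,
$$\mathbb E\prod_{u\in W}\frac{\mathbf 1[Y(u)=g(x_U(u))]}{P_u}\le1.$$
With probability $1-o(1)$, there are at most $n^{|J|+o(1)}$ pairs $(U,g)$ with $|U|\le k$ and at most $|J|$ members outside $B_r$. By Markov's inequality and a union bound, except with probability $o(1)$, consistency of any such pair disjoint from $D_J$ implies
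$$\sum_{u\in W}\log(1/P_u)\le(|J|+\delta/2)\log n.\tag{8}$$

For a lower bound, truncate each summand at a constant $T$. The truncated logarithm is Lipschitz. By Lemma 7, replacing $\mu_J$ by $\pi_J$ changes its average by $O_T(\eta)+o(1)$ in mean. After this replacement, the average converges in probability to the correspondingly truncated conditional entropy under $\Pi$. That quantity tends uniformly to $H_J$ as $T\to\infty$.

Choose $T$ large and then $\eta$ small. With probability at least $1-\delta-o(1)$, the sum in (8) is at least $|W|(H_J-\delta/(4c))$ for every $J$. Under (7), this contradicts (8). Thus $U$ has exactly one member in each active branch, and no others.

Let $j$ be an active input. For $v\in\mathbb T$, define
$$e_j(v)=\min_\phi\Pi(x_j\ne\phi(x_v)),$$
where $\phi$ ranges over Boolean functions of one bit. By Lemma 6(b), $e_j(v)\to\min(b_j,1-b_j)>0$ as $v$ recedes. Hence $e_j$ has finitely many zeros, and its positive values have a positive infimum.

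If $(U,g)$ is consistent, Lemma 6(c) shows that $g(x_U)$ differs from the output of $f_o$ with $\Pi$-probability $O(N^{-1/3})$. The other branches are independent of the branch of $j$. With positive probability, not depending on $n$, they make the output equal to $x_j$ or its complement. Conditioning on them shows that the member $v$ of $U$ in the branch of $j$ has $e_j(v)\to0$ in probability, uniformly over these sets $U$. It therefore has $e_j(v)=0$ with probability $1-o(1)$.

By Lemma 6(c), $v$ is then a twin of $j$, and all patterns of the active inputs occur. So $U$ is correct. The total number of zeros of the functions $e_j$ is finite, and hence at most $\log n$ with probability $1-o(1)$. Letting $\delta\to0$ proves (a).

**(b)** For a set $J$ of slots, let $\hat H_J$ be the empirical entropy of $Y$ given the inputs outside $J$, over all $N$ transitions. By Lemmas 5 and 6, $\hat H_J-H_J\to0$ in probability.

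Consider forecasts $Q_u$ that are fixed functions of the current values of those inputs, with rational probabilities of denominator at most $N$. There are $N^{O(1)}$ such forecasts, and one of them has product $2^{-N\hat H_J}$. For lists of size $n^{o(1)}$ and any fixed $\delta>0$, Lemma 2 gives
$$\Pr\bigl(\text{the inputs in }J\text{ are listed},\ cH_J<|J|-2\delta\bigr)\le n^{-\delta+o(1)}+o(1).$$
If $c_*>c$, some $J\subseteq A$ has $cH_J<|J|$. If slot $l$ is inactive, then $H_{\{l\}}=0$. Sum over $J$ and let $\delta\to0$. ∎

### A.8. Proof of Theorem 4

Take $C$ so large that $\Pr(c_*\ge C)<\varepsilon/5$. By Theorem 3(a), it suffices to show that the shortlist contains every active input, except with probability $3\varepsilon/5+o(1)$.

*Active inputs.* If $j$ is the input in an active slot $l$, then
$$\operatorname{Cov}_\Pi(x_j,Y)=b_j(1-b_j)\,\partial_lf_o(b).$$
After frozen inputs are substituted, $\partial_lf_o$ is a nonzero multilinear polynomial. Its remaining arguments are independent and atomless by Theorem 1, so the covariance is almost surely nonzero. Choose $\tau>0$ so that, except with probability $\varepsilon/5$, all active covariances exceed $2\tau$ in absolute value. By Lemma 6(c), their empirical versions then exceed $\tau$, apart from an event of probability $o(1)$.

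For two bits, MI is continuous and vanishes exactly when the covariance does. By compactness, there is $\kappa>0$ such that every law with absolute covariance at most $3\kappa$ has smaller MI than every law with absolute covariance at least $\tau$.

*Nearby genes.* If $v$ is in the branch of the input $j$ in slot $l$, then $\operatorname{Cov}_\Pi(x_v,Y)=\partial_lf_o(b)\operatorname{Cov}_\Pi(x_v,x_j)$. Outside the branches the covariance is zero. By Lemma 6(b), choose constants $d$ and $K$ such that, except with probability $\varepsilon/5$, we have $|B_d|\le K$ and all covariances outside $B_d$ are at most $\kappa$ in absolute value.

Set $\eta=\varepsilon\kappa/5$, and take the corresponding radius $r$ from Lemma 7. By Lemma 6(c), the absolute empirical covariances in $B_r\setminus B_d$ are at most $2\kappa$, apart from a further event of probability $o(1)$.

*Distant genes.* Apply Lemma 7 with $J$ equal to all slots. Then $\pi_J(u)=\pi$ does not depend on $u$. Except with probability $\varepsilon/5+o(1)$, the average of $|\mu_J(u)-\pi|$ is at most $\kappa$.

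For $v\notin B_r$, the bit $x_v(u)$ is $\mathcal H_u$-measurable. By the Azuma–Hoeffding inequality, the averages over $W$ of
$$(Y(u)-\mu_J(u))\,x_v(u)\quad\text{and}\quad Y(u)-\mu_J(u)$$
are all at most $\kappa$ in absolute value, except with probability $2(n+1)e^{-2\kappa^2|W|}$. This is $o(1)$ for large $C$. The empirical covariance is the average of $(Y(u)-\pi)(x_v(u)-\bar x_v)$, where $\bar x_v$ is the mean over $W$. Its absolute value is therefore at most $3\kappa$.

Every gene outside $B_d$ thus ranks below every active input. Since $|B_d|\le K$, the shortlist contains all active inputs. ∎

### A.9. Proofs of the Corollaries

**Corollary 1.** A random table on $j\ge1$ free slots depends on exactly one of them with probability $2j(pq)^{2^{j-1}}$. Hence, with probability $\gamma^k$, every input of $o$ has at least two active slots. On this event no input is frozen, so the reduced rule is the true function.

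Let $j$ be an input of $o$ and let $v\ne j$. By the proof of Lemma 6, $x_v$ is independent of $x_j$ unless the path from $j$ to $v$ leaves through an input $w$ of $j$. In that case $x_v$ and the value of $w$ are jointly independent of the other inputs of $j$. One of those inputs is active, so $e_j(v)>0$. The set obtained in the proof of Theorem 3(a) therefore consists of the active inputs themselves. The error bounds in the proof of Theorem 4 complete the argument. ∎

**Corollary 2.** For $p=1/2$, Equation (4) gives $\mathbb E(b_l-\frac12)^2=(1-d_*)^k/4$, which is exponentially small in $k$. Thus the law of $(X_1,\dots,X_k)$ approaches the uniform law in total variation, in probability.

By Hoeffding's inequality and a union bound, the following hold with probability tending to one. Every slot of $f$ has influence $\frac12+o(1)$, and $f$ has mean $\frac12+o(1)$ on every subcube of dimension at least $k/3$. Consequently all slots are active, $H_J\ge\frac12-o(1)$ for every nonempty $J$, and $H_J=1-o(1)$ whenever $|J|\ge k/3$. The maximum defining $c_*$ is therefore $(1+o(1))k$. ∎
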